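\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}

\title{\LARGE \bf All of the Hessian or None of It: The Exact Linear Rate of Smooth Stationary Methods for Decentralized Consensus Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the best linear rate in decentralized consensus optimization depends on the length of the messages. We consider deterministic methods in which all nodes repeat the same continuously differentiable iteration, communicate through a mixing matrix, and have a unique fixed point once the tracking invariants are fixed. Memory and local computation are unlimited, and messages may depend nonlinearly on the local Hessians. Take quadratic objectives with condition number $\kappa$ in any fixed dimension $p$, and positive semidefinite mixing matrices with spectral gap at least $\gamma$. We prove that, as the number of nodes grows, the optimal worst-case rate per round has only two values. It is $(\sqrt{\kappa/\gamma}-1)/(\sqrt{\kappa/\gamma}+1)$ if a node sends at least $p$ and fewer than $p(p+3)/2$ real numbers per iteration. From $p(p+3)/2$ numbers on, which is the size of one gradient and one Hessian, it is $(1-\sqrt\gamma)/(1+\sqrt\gamma)$. Hence a one-vector variant of Newton tracking is exactly optimal in this class until the whole Hessian can be sent. We also give lower bounds for a class of methods tailored to the graph, and for time-varying methods over a finite horizon.
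\end{abstract}

\section{INTRODUCTION}
We study a connected network of $n\ge2$ nodes that cooperate to find
\begin{equation}\label{prob}
x^*=\arg\min_{x\in\R^p}\ \sum_{i=1}^n f_i(x).
\end{equation}
Only node $i$ knows $f_i$, and $\mu I\preceq\nabla^2f_i\preceq LI$ with $\mu>0$ and $\kappa\triangleq L/\mu>1$.

First-order methods such as EXTRA \cite{extra} and gradient tracking \cite{gt} solve \eqref{prob} at a linear rate. Accelerated methods need $O(\sqrt{\kappa/\gamma})$ communication rounds per digit of accuracy, where $\gamma$ is the spectral gap of the network \cite{scaman}.

Second-order methods aim to remove the dependence on $\kappa$. Methods that average whole Hessians \cite{nrc} can do so, but their messages have length of order $p^2$. Much effort has therefore gone into methods with short messages, including DQM \cite{dqm}, ESOM \cite{esom}, Network-GIANT (see \cite{giant}), and the Newton tracking algorithm of Zhang, Ling and So \cite{nt}. Newton tracking estimates the global Newton direction while sending one vector per iteration. It is fast in experiments, yet the rate proved in \cite{nt} is $1-O(\kappa^{-2})$. This raises a basic question. How much must the nodes send before an iteration can benefit from global curvature? One might expect a gradual improvement as they add diagonals, leading eigenvectors or sketches of their Hessians.

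In this paper, we show that for smooth stationary methods the worst-case rate does not improve gradually. Define
\begin{equation}\label{q}
m^*\triangleq\frac{p(p+3)}2,\qquad q(\chi)\triangleq\frac{\sqrt\chi-1}{\sqrt\chi+1}.
\end{equation}
Suppose that all nodes repeat the same differentiable iteration, which has a unique fixed point once its tracking invariants are fixed, and that each sends $m$ real numbers per iteration. Theorem~\ref{main} states that, as $n\to\infty$, the best worst-case rate per round on quadratic problems is exactly
\[
\begin{cases}
q(\kappa/\gamma), & p\le m<m^*,\\
q(1/\gamma), & m\ge m^*.
\end{cases}
\]
For $m<p$, no rate below one is possible. In dimension $p=40$, for example, 859 numbers per iteration guarantee no better rate than 40, whereas 860 remove $\kappa$ altogether.

The algorithms that attain these rates combine known ideas. The contribution is the lower bound, which holds in every fixed dimension and assumes neither linear updates nor a linear-span condition. Section~\ref{ext} treats methods that are tailored to the graph or vary with time. Randomized and nondifferentiable methods are not covered.

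\textbf{Notations.} $\|\cdot\|$ is the Euclidean or spectral norm, $1_n$ is the all-one vector, and $J_n=1_n1_n^T/n$. The set of symmetric matrices with $\mu I\preceq H\preceq LI$ is $\mathcal H$. The open unit disc is $\D$, and $\mathbb{CP}^m$ is complex projective space.

\section{Problem Formulation and Algorithm Development}
This section defines the class of methods and describes two of its members, which will turn out to be optimal.

\subsection{Problem Formulation}
Fix $\gamma\in(0,1]$.
\begin{assumption}\label{aW}
The mixing matrix $W=[w_{ij}]$ is symmetric and nonnegative, and $W1_n=1_n$. The eigenvalues of $I-W$ on $1_n^\perp$ lie in $[\gamma,1]$.
\end{assumption}

The upper limit $1$ says that $W\succeq0$, which can always be arranged by passing to $(I+W)/2$.

We measure rates on the quadratic functions
\[
f_i(x)=\tfrac12(x-c_i)^TH_i(x-c_i).
\]
Lower bounds for them apply to every larger class. We call $a_i=(H_i,c_i)\in\mathcal H\times\R^p$ the \emph{data} of node $i$, and $(W,a_1,\dots,a_n)$ an \emph{instance}. An instance is \emph{homogeneous} if all $a_i$ are equal.

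Node $i$ knows $a_i$ and keeps a state $\xi_i\in\R^k$, where $k$ is arbitrary. In round $t$ it broadcasts a message $y_i^t$, updates its state, and holds an estimate $x_i^t$:
\begin{equation}\label{model}
\begin{aligned}
y_i^t&=\phi^t(\xi_i^t;a_i)\in\R^{m_t},\\
\xi_i^{t+1}&=\psi^t\Big(\xi_i^t,\ \sum\nolimits_jw_{ij}y_j^t;\ a_i\Big),\\
x_i^t&=\omega^t(\xi_i^t;a_i).
\end{aligned}
\end{equation}
The maps may depend on $n,p,\mu,L$ and $\gamma$ in any way.

\begin{assumption}\label{aS}
The maps in \eqref{model} are continuous. Their partial derivatives in all arguments other than $H_i$ exist and are continuous.
\end{assumption}

A method is \emph{stationary} if the maps repeat with some period $r\ge1$. One period is an \emph{iteration}, so inner loops are allowed. The \emph{budget} is $m=m_0+\dots+m_{r-1}$. Let $\Psi$ be the map that one iteration applies to $\xi=[\xi_1;\dots;\xi_n]$. Tracking methods conserve a network-wide sum that is initialized to zero, and the next assumption allows for this.

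\begin{assumption}\label{aE}
There is a matrix $\Pi$, possibly zero, such that on every instance $\Psi$ conserves $\sum_i\Pi\xi_i$ and has exactly one fixed point in $\Z\triangleq\{\xi:\sum_i\Pi\xi_i=0\}$. At this point, $\omega^0(\xi_i;a_i)=x^*$ for all $i$.
\end{assumption}

A \emph{smooth stationary method} $\A$ is a stationary method that satisfies Assumptions~\ref{aS} and~\ref{aE}. Its \emph{rate} is
\begin{equation}\label{rate}
\rho(\A)\triangleq\sup_{\text{instances}}\big[\text{spectral radius of }\partial_\xi\Psi|_{\Z}\big]^{1/r},
\end{equation}
where the Jacobian is taken at the fixed point. This is the usual asymptotic convergence factor, counted per communication round.

\subsection{Algorithm Development}
The first algorithm has budget $p$. Let $q=q(\kappa/\gamma)$, $\beta=q^2$ and $\alpha=\mu(1+q)^2$. Starting from $d_i^0=v_i^0=0$, node $i$ broadcasts $x_i^t$ and computes
\begin{equation}\label{alg}
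\begin{aligned}
d_i^{t+1}&=\beta d_i^t+\alpha\Big(x_i^t-\sum\nolimits_jw_{ij}x_j^t\Big),\\
v_i^{t+1}&=v_i^t+d_i^{t+1},\\
x_i^{t+1}&=x_i^t-\nabla^2f_i(x_i^t)^{-1}\big(\nabla f_i(x_i^t)+v_i^{t+1}\big).
\end{aligned}
\end{equation}
On quadratics, this is the heavy-ball method applied to the dual problem; compare \cite{ghadimi,scaman}.

The second algorithm, which we call \emph{Hessian averaging}, has budget $m^*$. It is Newton--Raphson consensus \cite{nrc} with momentum. Regard $(H_i,H_ic_i)$ as a vector in $\R^{m^*}$, and run \eqref{alg} on the functions $\frac12\|\cdot-(H_i,H_ic_i)\|^2$ with the parameters for $\mu=L=1$. If the current iterate of node $i$ is $(\hat H_i,\hat b_i)$, its estimate is $\operatorname{inv}(\hat H_i)\hat b_i$. Here $\operatorname{inv}$ is any smooth map that agrees with matrix inversion near $\mathcal H$.

\section{Connections with Existing Approaches}

\subsection{Connection with Newton Tracking}
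Write $\tilde x_i^t=x_i^t-\sum_jw_{ij}x_j^t$. The primal-dual form of Newton tracking derived in \cite{nt} is
\begin{align*}
v_i^{t+1}&=v_i^t+\alpha\tilde x_i^t,\\
x_i^{t+1}&=x_i^t-(H_i+\epsilon I)^{-1}\big(\nabla f_i(x_i^t)+v_i^{t+1}+\alpha\tilde x_i^t\big).
\end{align*}
This is a smooth stationary method with $m=p$ and $\Pi\xi_i=v_i$. Algorithm \eqref{alg} differs from it by taking $\epsilon=0$ and by using momentum in place of the last term. The directions $u_i^t=x_i^t-x_i^{t+1}$ of \eqref{alg} still obey the tracking identity
\[
\sum\nolimits_i\nabla^2f_i(x_i^t)u_i^t=\sum\nolimits_i\nabla f_i(x_i^t).
\]
Gradient tracking also belongs to the class, with $m=2p$ and with $\Pi\xi_i$ equal to the tracker minus the local gradient.

\begin{remark}
The model allows Hessian sketches that are chosen smoothly from the current state. It does not cover secant updates, conjugate gradients, or Hessian learning with random or top-$K$ compression \cite{islamov}. A schedule that cycles through the entries of the Hessian is charged for the whole cycle.
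\end{remark}

\subsection{Connection with Known Lower Bounds}
The round lower bounds of \cite{as,scaman} allow local Hessians or dual gradients. They confine the iterates to linear spans and need the dimension to grow with the number of rounds. Thus they do not address messages that encode curvature, or asymptotic rates in fixed dimension. Bit-complexity bounds \cite{vww,ghadiri} allow general protocols but do not determine a convergence factor. Fixed-dimensional rate bounds are known for centralized linear iterations \cite{scli,ups}, and exact worst-case rates are known for particular gradient tracking schemes \cite{tian}.

The closest results in spirit are those of Saari and Simon \cite{saari}, on the Jacobian information that convergent price mechanisms require, and of Luo and Tsitsiklis \cite{luo}, on real-valued messages in exact algebraic computation. To our knowledge, the optimal rate as a function of message length has not been determined before.

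The proof borrows several ideas. Exchanging agents that send equal equilibrium messages is classical in mechanism design \cite{mount}. The Borsuk--Ulam theorem is used as in the theory of nonlinear widths \cite{devore}. Varying the fraction of marked nodes comes from the polynomial method \cite{beals}. The last step of Lemma~\ref{lana} is related to the gain-margin argument of \cite{ups}, and the graph in Theorem~\ref{tgraph} is modeled on the starfish of \cite{aa}.

\section{Convergence Analysis}
We begin with the two algorithms.

\begin{lemma}\label{lup}
For every $n$, \eqref{alg} and Hessian averaging are smooth stationary methods. Their rates are at most $q(\kappa/\gamma)$ and $q(1/\gamma)$, respectively.
\end{lemma}
\begin{IEEEproof}
Recursion \eqref{alg} conserves $\sum_i((1-\beta)v_i+\beta d_i)$. At a fixed point, $d_i=0$, the $x_i$ agree, and $v_i=-\nabla f_i(x_i)$. In $\Z$ we also have $\sum_iv_i=0$, so $x_i=x^*$. This verifies Assumption~\ref{aE}.

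Let $\mathbf H=\operatorname{diag}(H_i)$ and $\mathbf L=(I-W)\otimes I_p$. Let $(\mathbf x,\mathbf v,\mathbf d)$ be an eigenvector of the Jacobian on $\Z$ with eigenvalue $z\ne0$. Then $\mathbf x=-\mathbf H^{-1}\mathbf v$ and $z\mathbf d=(z-1)\mathbf v$. Hence $\mathbf v\ne0$, and
\begin{equation}\label{char}
(z-1)(z-\beta)+z\alpha\lambda=0,\qquad \mathbf L\mathbf H^{-1}\mathbf v=\lambda\mathbf v
\end{equation}
for some $\lambda$. The nonzero eigenvalues of $\mathbf L\mathbf H^{-1}$ are those of $\mathbf L^{1/2}\mathbf H^{-1}\mathbf L^{1/2}$, and they lie in $[\gamma/L,1/\mu]$. For these, $(1-q)^2\le\alpha\lambda\le(1+q)^2$, so both roots of \eqref{char} have modulus $q$.

If $\lambda=0$, then $z=\beta\le q$ or $z=1$. In the latter case $\mathbf d=0$ and $v_i=H_iu$ for a common $u$. Now $\sum_iv_i=0$ forces $u=0$, a contradiction.

The argument is also valid for $\mu=L$. Applied to Hessian averaging, it gives the rate $q(1/\gamma)$ and the limiting estimate $(\sum_iH_i)^{-1}\sum_iH_ic_i=x^*$.
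\end{IEEEproof}

For nonquadratic $f_i$ with continuous Hessians, \eqref{alg} is differentiable at its fixed point, with the same Jacobian as for $H_i=\nabla^2f_i(x^*)$. By Ostrowski's theorem it converges locally with the same factor.

The lower bound proceeds as follows. We find two local functions with extreme curvatures that send the same messages in steady state. We then mix them in varying proportions, which leaves the steady state of every node unchanged. The next two lemmas produce this pair.

\begin{lemma}\label{lglue}
Let $\A$ be a smooth stationary method with $\rho(\A)<1$. There are continuous maps $a\mapsto\xi(a)\in\R^k$ and $a\mapsto Y(a)\in\R^m$ with the following property. If $Y(a_1)=\dots=Y(a_n)$, then for every $W$ the fixed point is $[\xi(a_1);\dots;\xi(a_n)]$, every node sends and receives $Y(a_1)$ during an iteration started there, and $c_1=\dots=c_n$.
\end{lemma}
\begin{IEEEproof}
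Give every node the data $a=(H,c)$ and take $W=J_n$. The fixed point is unique, so it is invariant under permutations of the nodes. Thus all nodes have the same state $\xi(a)$, and
\[
\Pi\xi(a)=0,\qquad \omega^0(\xi(a);a)=c.
\]
Let $Y(a)$ list the $r$ messages that each node sends, and also receives, during one iteration. Since $\rho(\A)<1$, the map $I-\partial_\xi\Psi$ is invertible on $\Z$. The implicit function theorem and uniqueness show that $\xi(\cdot)$, and hence $Y(\cdot)$, is continuous.

Now let $Y(a_1)=\dots=Y(a_n)$ and start node $i$ at $\xi(a_i)$. This point is in $\Z$. The rows of $W$ sum to one. By induction over the rounds, all nodes send the same message, and node $i$ receives what it would receive in the homogeneous instance with data $a_i$. It therefore returns to $\xi(a_i)$. So this point is the fixed point, and Assumption~\ref{aE} gives $c_i=x^*$ for all $i$.
\end{IEEEproof}

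\begin{lemma}\label{ltwin}
If in addition $m<m^*$, there are $H^0,H^1\in\mathcal H$ and a unit vector $e$ such that
\[
Y(H^0,0)=Y(H^1,0),\quad H^0e=\mu e,\quad H^1e=Le.
\]
\end{lemma}
\begin{IEEEproof}
The pairs $(C,c)$, with $C$ symmetric and $c\in\R^p$, form a vector space of dimension $m^*$. On its unit sphere $\max\{\|C\|,\|c\|\}=1$, consider the continuous map
\[
(C,c)\mapsto Y\Big(\frac{L+\mu}2I+\frac{L-\mu}2C,\ c\Big)\in\R^m.
\]
Since $m\le m^*-1$, the Borsuk--Ulam theorem gives antipodal points $\pm(C,c)$ with the same image. Lemma~\ref{lglue}, applied to a network that contains both kinds of data, gives $c=-c$. Hence $c=0$ and $\|C\|=1$. After replacing $C$ by $-C$ if necessary, $Ce=e$ for some unit vector $e$. Take $H^1$ and $H^0$ to be the Hessians that correspond to $C$ and $-C$.
\end{IEEEproof}

We now describe the families of instances that will be built from this pair. Fix $\chi>1$, an integer $D\ge1$, and a finite set $S\subset(0,1)$. A \emph{$(\chi,D)$-mixture} assigns an instance to each $s\in S$, together with a partition of the nodes into a fixed number of nonempty classes. On certain classes, other than the first, we shift $c_i$ to $c_i+\eta e$. We require the following at $\eta=0$.
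\begin{itemize}
\item[(M1)] Linearize round $t$ along the orbit of the fixed point. State perturbations that are constant on classes remain so. Listing one perturbation per class in a vector $\delta$, the linearization is
\[
\delta\mapsto M_t(s)\delta+\eta\, b_t(s).
\]
Here $M_t$ and $b_t$ are affine in $s$, and the slope of $M_t$ has rank at most $m_t$. At the start of an iteration, the perturbation of $e^Tx_i$ on the first class is $o^T\delta$, with $o$ independent of $s$.
\item[(M2)] The shift moves $x^*$ by $\eta g(s)e$, where
\[
g(s)=\frac{g_0\,s}{1+(\chi-1)s},\qquad g_0\ne0.
\]
\item[(M3)] For $M\triangleq M_{r-1}\cdots M_0$ and all $j\ge1$, the polynomial $\operatorname{tr}M(s)^j$ has degree at most $rj/D$.
\end{itemize}
For $D=1$, (M3) follows from (M1). The function $g$ has a pole at $s_\chi\triangleq-1/(\chi-1)$. The next lemma shows that the characteristic polynomial of the method inherits a zero there.

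\begin{lemma}\label{lpoly}
Let $0<\rho<1$. Suppose that a method with budget at most $m$ and rate at most $\rho$ has a $(\chi,D)$-mixture with $|S|\ge m+3$. Then there is a function $Q(\zeta,s)=\sum_{l=0}^mQ_l(\zeta)s^l$ such that:
\begin{itemize}
\item[(Q1)] each $Q_l$ is holomorphic on $\D$, $Q_0(0)\ne0$, and $Q_l(\zeta)=O(\zeta^{Dl})$ as $\zeta\to0$;
\item[(Q2)] $Q$ has no zero on $\D\times S$;
\item[(Q3)] $Q(\rho,s_\chi)=0$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
\textbf{Step 1.} Write the linearized iteration as $\delta\mapsto M\delta+\eta b$, and define the polynomials
\begin{align*}
K(z,s)&=\det(I-zM(s)),\\
R(z,s)&=K(z,s)\,o^T(I-zM(s))^{-1}b(s).
\end{align*}
To bound their degrees in $s$, consider the linear system
\[
\delta_0-z\delta_r=0,\qquad \delta_{t+1}-M_t\delta_t=b_t\quad(0\le t<r).
\]
Its determinant is $K$, and its solution has $\delta_r=(I-zM)^{-1}b$. Its matrix is affine in $s$, with a slope of rank at most $\sum_tm_t\le m$. The degree of $\det(X_0+sX_1)$ is at most the rank of $X_1$. Hence $\deg_sK\le m$, and Cramer's rule gives $\deg_sR\le m+1$. These bounds do not involve the state dimension.

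\textbf{Step 2.} Let $s\in S$. Let $\Lambda\delta$ denote the perturbation of $\sum_i\Pi\xi_i$. The map $\Lambda$ has rank $k'\triangleq\operatorname{rank}\Pi$. Conservation gives $\Lambda M=\Lambda$ and $\Lambda b=0$. Therefore
\begin{equation}\label{factor}
K(z,s)=(1-z)^{k'}\det\big(I-zM|_{\ker\Lambda}\big).
\end{equation}
By \eqref{rate}, the spectral radius of $M|_{\ker\Lambda}$ is at most $\rho^r$. So the series $\Gamma(z)=\sum_{j\ge0}z^jo^TM^jb$ converges for $|z|<\rho^{-r}$, and $R=K\Gamma$ there. By the implicit function theorem, the derivative of the fixed point in $\eta$ is $\sum_jM^jb$. Assumption~\ref{aE} and (M2) now give $\Gamma(1)=g(s)$.

\textbf{Step 3.} For $s\in S$, both $K$ and $R$ vanish to order at least $k'$ at $z=1$. Their Taylor coefficients at $z=1$ have degree at most $m+1$ in $s$, so the same is true for all $s$. Dividing by $(1-z)^{k'}$ gives polynomials $\hat K$ and $\hat R$. By Step 2,
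\[
\big(1+(\chi-1)s\big)\hat R(1,s)=g_0\,s\,\hat K(1,s)
\]
for $s\in S$. Both sides have degree at most $m+2$, so this is an identity. It follows that $\hat K(1,s_\chi)=0$.

Set $Q(\zeta,s)=\hat K((\zeta/\rho)^r,s)$. Then (Q3) holds, and (Q2) follows from \eqref{factor}. Finally, as a power series in $z$,
\[
\hat K(z,s)=(1-z)^{-k'}\exp\Big(-\sum_{j\ge1}\frac{z^j}j\operatorname{tr}M(s)^j\Big).
\]
By (M3), each monomial $z^js^l$ in this series has $Dl\le rj$. The constant term is $1$. This proves (Q1).
\end{IEEEproof}

A finite network provides only finitely many values of $s$. The following lemma shows that this is enough, however large the memory of the method is. We use the Zalcman--Brody lemma \cite{zalcman,brody} in this form: if holomorphic maps $F_\nu:\D\to\mathbb{CP}^m$ have no locally uniformly convergent subsequence, then there are $\zeta_\nu\in\D$ and $\varepsilon_\nu\downarrow0$ such that a subsequence of $F_\nu(\zeta_\nu+\varepsilon_\nu\zeta)$ converges locally uniformly on $\C$ to a nonconstant holomorphic map.

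\begin{lemma}\label{lana}
Fix $m,D\ge1$, $\chi>1$ and $0<\rho<q(\chi)^{1/D}$. There is $h>0$ such that no $Q$ satisfies (Q1)--(Q3) if every point of $[0,1]$ is within distance $h$ of $S$.
\end{lemma}
\begin{IEEEproof}
Otherwise there are such functions $Q^\nu$ and sets $S_\nu$ with $h_\nu\to0$. By (Q2), $F_\nu=[Q^\nu_0:\dots:Q^\nu_m]$ is a holomorphic map from $\D$ to $\mathbb{CP}^m$. We will use the function
\[
\sigma(w)\triangleq-\frac{(1-w)^2}{4w}.
\]
It maps the unit circle onto $[0,1]$, and $\D\setminus\{0\}$ biholomorphically onto $\C\setminus[0,1]$. Moreover, $\sigma(q(\chi))=s_\chi$.

\textbf{Step 1.} Let $F$ be a locally uniform limit of a subsequence of the $F_\nu$ on $\Omega=\D$, or of their rescalings on $\Omega=\C$. Choose holomorphic homogeneous coordinates $Q_l$ of $F$ without common zeros, and put $Q=\sum_lQ_ls^l$. Locally, the coordinates of the approximating maps can be normalized to converge to the $Q_l$. Each $s\in[0,1]$ is a limit of points $s_\nu\in S_\nu$. By Hurwitz's theorem, $Q(\cdot,s)$ is either zero-free or identically zero on $\Omega$.

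In the second case we divide $Q$ by the corresponding linear factor, as often as possible. This gives $Q(\zeta,s)=P(s)\tilde Q(\zeta,s)$, where $P$ is a polynomial and $\tilde Q(\cdot,s)\not\equiv0$ for every $s\in[0,1]$. The function $\tilde Q(\cdot,s)$ is zero-free for all but finitely many $s\in[0,1]$. By Hurwitz's theorem again, it is zero-free for all of them.

\textbf{Step 2.} Suppose that $\Omega=\C$. The function $G(\zeta,w)=w^m\tilde Q(\zeta,\sigma(w))$ is a polynomial in $w$ of degree at most $2m$, with no zero on $|w|=1$. The power sums of its zeros in $\D$ are
\[
\frac1{2\pi\mathrm i}\oint_{|w|=1}w^j\,\frac{\partial_wG(\zeta,w)}{G(\zeta,w)}\,dw,\qquad j\ge0.
\]
They are entire in $\zeta$ and bounded by $2m$, so they are constant. Hence the roots of $\tilde Q(\zeta,\cdot)$, with their multiplicities, do not depend on $\zeta$. This means that $F$ is constant. By the Zalcman--Brody lemma, a subsequence of the $F_\nu$ must therefore converge on $\D$.

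\textbf{Step 3.} Let $Q$ represent this limit on $\D$. Near $0$, the ratios $Q_l^\nu/Q_0^\nu$ converge uniformly, so (Q1) passes to the limit. So does (Q3). Since $Q(0,s)=Q_0(0)\ne0$, Step 1 shows that $Q$ has no zero on $\D\times[0,1]$. For $u\in[0,1)$ define
\[
E_u(w)=Q\big(uw,\sigma(w^D)\big).
\]
By (Q1), the singularity at $w=0$ is removable. Thus $E_u$ is holomorphic near the closed unit disc and depends continuously on $u$. It has no zero on $|w|=1$, and $E_0$ is a nonzero constant. By the argument principle, no $E_u$ has a zero in $\D$. However, for $w=q(\chi)^{1/D}$ and $u=\rho/w<1$, we have $E_u(w)=Q(\rho,s_\chi)=0$. This is a contradiction.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{main}
Fix $p\ge1$, $\kappa>1$ and $\gamma\in(0,1]$. Let $\rho_n^*(m)$ be the infimum of $\rho(\A)$ over the smooth stationary methods for $n$ nodes with budget at most $m$. If $m<p$, no such method has $\rho(\A)<1$. For $m\ge p$,
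\[
\lim_{n\to\infty}\rho_n^*(m)=
\begin{cases}
\dfrac{\sqrt{\kappa/\gamma}-1}{\sqrt{\kappa/\gamma}+1}, & m<\dfrac{p(p+3)}2,\\[3mm]
\dfrac{1-\sqrt\gamma}{1+\sqrt\gamma}, & m\ge\dfrac{p(p+3)}2.
\end{cases}
\]
These two rates are guaranteed for every $n$ by \eqref{alg} and by Hessian averaging, respectively.
\end{theorem}
\begin{IEEEproof}
The upper bounds are Lemma~\ref{lup}.

\textbf{Step 1.} Let $m<p$ and $\rho(\A)<1$. The Borsuk--Ulam theorem gives a unit vector $c$ with $Y(\mu I,c)=Y(\mu I,-c)$. This contradicts Lemma~\ref{lglue}.

\textbf{Step 2.} Let $p\le m<m^*$ and $\chi=\kappa/\gamma$. Fix $0<\rho<q(\chi)$ and suppose that $\rho(\A)\le\rho$. Take $H^0,H^1,e$ from Lemma~\ref{ltwin}. For $\theta\in\{1/n,\dots,(n-1)/n\}$, give the data $(H^0,0)$ to a first class of $(1-\theta)n$ nodes. Give $(H^1,0)$ to the remaining nodes, which form the shifted class. We vary the network together with $\theta$:
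\begin{gather*}
s=\frac{\gamma\theta}{1-\theta+\gamma\theta},\qquad \lambda=s+\gamma(1-s),\\
W=I-\lambda(I-J_n).
\end{gather*}
Since $\lambda\in[\gamma,1]$, Assumption~\ref{aW} holds. Let $S$ be the set of the $n-1$ values of $s$. We have $\lambda\theta=s$ and $\lambda(1-\theta)=\gamma(1-s)$. So $W$ acts on class-constant messages as
\[
\bar W(s)=\begin{bmatrix}1-s&s\\ \gamma(1-s)&1-\gamma(1-s)\end{bmatrix},
\]
which is affine in $s$ with a slope of rank one. The linearized round has the matrix
\[
M_t(s)=\partial_\xi\psi^t+\partial_y\psi^t\,\big(\bar W(s)\otimes I_{m_t}\big)\,\partial_\xi\phi^t,
\]
where each derivative is block diagonal, with one block per class. By Lemma~\ref{lglue}, all derivatives are evaluated at points that do not depend on $s$. The same reasoning applies to $b_t$ and $o$. This gives (M1), and (M3) with $D=1$.

The shift moves $x^*$ by $\eta g(s)e$, where
\begin{equation}\label{g}
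g(s)=\frac{\theta L}{\theta L+(1-\theta)\mu}=\frac{\chi s}{1+(\chi-1)s}.
\end{equation}
We have thus built a $(\chi,1)$-mixture. As $n\to\infty$, the set $S$ becomes dense in $[0,1]$. Lemmas~\ref{lpoly} and~\ref{lana} contradict each other once $n$ exceeds a number that depends only on $m,\kappa,\gamma$ and $\rho$. Hence $\liminf_n\rho_n^*(m)\ge\rho$.

\textbf{Step 3.} Let $m\ge m^*$. There is nothing to prove if $\gamma=1$. Otherwise repeat Step 2 with $H^0=H^1=\mu I$, for which Lemma~\ref{ltwin} is not needed. Now $g(s)=\theta$, which equals the right side of \eqref{g} with $\chi=1/\gamma$.
\end{IEEEproof}

With exact averaging ($\gamma=1$), the optimal rate jumps at $m=m^*$ from the classical heavy-ball factor $q(\kappa)$ to zero. The slow instances are not isolated, because the spectral radius in \eqref{rate} is continuous in the data when $\rho(\A)<1$.

\begin{remark}
Suppose that the Hessians are known to lie in a linear space $\mathcal S$ of symmetric matrices that contains $I$, such as the diagonal or banded ones. Restricting $C$ to $\mathcal S$ in Lemma~\ref{ltwin} proves Theorem~\ref{main} with the threshold $p+\dim\mathcal S$.
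\end{remark}

\section{Extensions}\label{ext}

\subsection{Effect of Network Topology}
In \eqref{model}, a node does not know $W$ and sees only a weighted sum. Some methods, including ESOM and DQM, use their own weights or degrees. To cover them, fix a connected graph. A \emph{tailored method} is a stationary method in which every node has its own maps, chosen with knowledge of the graph, and reads the broadcasts of its neighbors $\mathcal N_i$ separately:
\[
\xi_i^{t+1}=\psi_i^t\big(\xi_i^t,(y_j^t)_{j\in\mathcal N_i};a_i\big).
\]
We impose Assumptions~\ref{aS} and~\ref{aE} on this graph, and one further condition that was automatic before:
\begin{itemize}
\item[(C)] At the fixed point of a homogeneous instance, $\Pi\xi_i=0$ for each $i$, and all nodes send the same messages during an iteration.
\end{itemize}
ESOM and DQM satisfy (C). The rate is defined by \eqref{rate}, with the supremum taken over the data.

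Under (C), the proof of Lemma~\ref{lglue} applies with a state $\xi_i(a)$ for each node. Lemmas~\ref{ltwin} and~\ref{lpoly} then hold unchanged.

For even $\ell\ge2$, let $G_{\ell,N}$ consist of $N$ paths, called legs, whose nodes have depths $1,\dots,\ell$. The nodes of depth one, called roots, are joined in a clique. If $\mathcal L_\ell$ is the Laplacian of one path and $e_1$ is the first coordinate vector, the graph supports the mixing matrix
\[
W=I-\tfrac14\big(\mathcal L_\ell\otimes I_N+e_1e_1^T\otimes(I_N-J_N)\big).
\]
The eigenvalues of $I-W$ are $\sin^2\frac{j\pi}{2\ell}$ and $\sin^2\frac{(2j+1)\pi}{4\ell+2}$ for $0\le j<\ell$. So Assumption~\ref{aW} holds with $\gamma_\ell\triangleq\sin^2\frac\pi{4\ell+2}$, and \eqref{alg} has rate at most $1-\sqrt{\gamma_\ell/\kappa}$ on this graph.

Call a tailored method \emph{symmetric} if nodes of equal depth use the same maps, and the update of a root is symmetric in the messages of the other roots. The next theorem shows that such tailoring gains at most a constant factor when $\kappa\ge2$.

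\begin{theorem}\label{tgraph}
For all sufficiently large $N$, depending only on $p$, $\kappa$ and $\ell$, every symmetric tailored method on $G_{\ell,N}$ with $m<m^*$ satisfies
\[
\rho(\A)\ge1-8\sqrt{\gamma_\ell/(\kappa-1)}.
\]
\end{theorem}
\begin{IEEEproof}
We may assume that $\rho(\A)<1$.

\textbf{Step 1.} Take $H^0,H^1,e$ from Lemma~\ref{ltwin}. For $s\in\{1/N,\dots,(N-1)/N\}$, mark $sN$ legs. The nodes of depth greater than $\ell/2$ in marked legs receive $(H^1,0)$ and are shifted. All other nodes receive $(H^0,0)$. A class consists of the marked, or the unmarked, nodes of one depth, and the unmarked roots form the first class. A fraction $s/2$ of the nodes holds $H^1$, so (M2) holds with $\chi=(\kappa+1)/2$ and $g_0=\kappa/2$.

By symmetry and uniqueness, $\xi_i(a)$ depends on $i$ only through its depth. Hence the derivatives along the orbit depend only on depth and data. Use as coordinates the perturbation $\delta_j$ of the unmarked nodes of depth $j$, and the difference $\Delta_j$ between the marked and unmarked perturbations at that depth.

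The messages along the orbit are equal, so the update of a root has the same derivative in the message of each other root. The root perturbations sum to $N(\delta_1+s\Delta_1)$. This sum enters the marked and unmarked root updates in the same way, so it cancels in the update of $\Delta_1$. Consequently, $s$ occurs only in the block of $M_t$ from $\Delta_1$ to $\delta_1$. This block is linear in $s$ and factors through $\R^{m_t}$. The vectors $b_t$ and $o$ do not depend on $s$. This proves (M1).

\textbf{Step 2.} Expand $\operatorname{tr}M^j$ as a sum over closed walks of length $rj$ on the coordinate blocks. A step changes the depth by at most one. The block from $\delta_i$ to $\Delta_{i'}$ is zero when $i,i'\le\ell/2$, because marked and unmarked legs agree at those depths. To get from $\delta_1$ to $\Delta_1$, a walk must therefore reach depth $\ell/2+1$ and return, which takes at least $\ell$ steps. So a closed walk uses the block that contains $s$ at most $rj/\ell$ times. This is (M3) with $D=\ell$.

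\textbf{Step 3.} By Lemmas~\ref{lpoly} and~\ref{lana}, the rate exceeds any given number below $q(\chi)^{1/\ell}$ once $N$ is large. Moreover,
\[
\ln\frac1{q(\chi)}=2\operatorname{arsinh}\frac1{\sqrt{\chi-1}}\le\frac{2\sqrt2}{\sqrt{\kappa-1}},
\]
and $\sqrt{\gamma_\ell}\ge1/(2\ell+1)\ge2/(5\ell)$. Hence $q(\chi)^{1/\ell}\ge1-5\sqrt2\sqrt{\gamma_\ell/(\kappa-1)}$, and $5\sqrt2<8$.
\end{IEEEproof}

Theorems~\ref{main} and~\ref{tgraph} concern large networks. Local superlinear convergence of the state requires rate zero. Below the threshold, we can exclude it on every graph, even one with two nodes, and without symmetry.

\begin{theorem}\label{tsuper}
On any connected graph with $n\ge2$, every tailored method with $m<m^*$ has $\rho(\A)>0$.
\end{theorem}
\begin{IEEEproof}
Suppose that $\rho(\A)=0$. A continuous map from a compact metric space of dimension greater than $m$ to $\R^m$ has a fiber of positive dimension \cite[Thm.~VI~7]{hw}. Apply this to $Y$ on $\mathcal H\times\{\|c\|\le1\}$. By Lemma~\ref{lglue}, $c$ is constant on each fiber. So there are a vector $c$ and an infinite set $\mathcal F\subset\mathcal H$ on which $Y(\cdot,c)$ is constant. By passing to an infinite subset, we may assume that the complex Zariski closure $X$ of $\mathcal F$ is irreducible.

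For $A,B\in\mathcal F$, give $(A,c)$ to node 1 and $(B,c)$ to all other nodes. The Jacobian is nilpotent on $\Z$. So the derivative of the fixed point in $c_1$ is the finite sum $\sum_{j<nk}(\partial_\xi\Psi)^j\partial_{c_1}\Psi$. By Lemma~\ref{lglue}, each derivative of a node's maps is a function of $A$ alone or of $B$ alone. Hence every entry of
\[
\partial x^*/\partial c_1=(A+(n-1)B)^{-1}A
\]
is a finite sum of products $u(A)v(B)$ on $\mathcal F\times\mathcal F$. Taking determinants, the same holds for $1/\Theta$, where $\Theta(A,B)\triangleq\det(A+(n-1)B)$.

The matrix $[1/\Theta(A,B)]_{A,B\in\mathcal F}$ thus has finite rank. A maximal nonsingular submatrix, with rows $A_j$ and columns $B_i$, gives constants $\beta_{ij}$ such that
\[
1=\Theta(A,B)\sum_{i,j}\frac{\beta_{ij}}{\Theta(A,B_i)\,\Theta(A_j,B)}.
\]
Let $U,V\subset X$ be the Zariski open sets on which all $\Theta(\cdot,B_i)$, respectively all $\Theta(A_j,\cdot)$, are nonzero. Both contain $\mathcal F$. By density, the identity holds on $U\times V$, so $\Theta$ has no zero there.

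A zero-free regular function on a product of irreducible complex varieties is a product of functions on the factors \cite{ros}. Therefore $\Theta(A,B)\Theta(B,A)=\Theta(A,A)\Theta(B,B)$ for all $A,B\in\mathcal F$. For $A\ne B$, this contradicts the strict concavity of $\ln\det$.
\end{IEEEproof}

\subsection{Effect of Time-Varying Updates}
Return to \eqref{model}, and drop both stationarity and Assumption~\ref{aE}. Let the initial state be a function of $a_i$, with the regularity of Assumption~\ref{aS}. Such a method can learn the Hessian over time. Its worst-case error nevertheless stays above $\frac12q(\kappa/\gamma)^T$, in the limit of large networks, until each node has sent $m^*$ numbers in total.

\begin{theorem}\label{tfinite}
Fix $T\ge1$ and $0\le\varepsilon<\frac12q(\kappa/\gamma)^T$. For all sufficiently large $n$, depending only on $T,\kappa,\gamma$ and $\varepsilon$, every such method with $m_0+\dots+m_{T-1}<m^*$ has an instance on which, after $T$ rounds,
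\[
\max_i\|x_i-x^*\|>\varepsilon\max_i\|c_i\|.
\]
\end{theorem}
\begin{IEEEproof}
Suppose that the reverse inequality always holds. Let $Y(a)$ list the messages of the first $T$ rounds in the homogeneous instance with data $a$. This map is continuous and does not depend on $W$. If all nodes have the same $Y(a_i)$, then by induction each behaves as in its own homogeneous instance.

As in Lemma~\ref{ltwin}, two antipodal points $\pm(C,c)$ have the same image. Their final estimates $x^\pm$ satisfy $\|x^\pm\mp c\|\le\varepsilon\|c\|$. A network that contains both kinds of data gives $\|x^+-x^-\|\le2\varepsilon\|c\|$. Hence $2\|c\|\le4\varepsilon\|c\|$, and so $c=0$. We obtain $H^0,H^1,e$ as in Lemma~\ref{ltwin}.

Use the instances from Step 2 of the proof of Theorem~\ref{main}. At $\eta=0$, all final estimates are zero. The derivative in $\eta$ of the final value of $e^Tx_i$ on the first class is a polynomial $P(s)$ of degree at most $T$. Letting $\eta\to0$ gives $|P-g|\le\varepsilon$ on $S$, with $g$ as in \eqref{g}.

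If this happened for arbitrarily large $n$, the polynomials would be bounded, by interpolation at $T+1$ separated points. A subsequential limit would satisfy $|P-g|\le\varepsilon$ on $[0,1]$. With $\chi=\kappa/\gamma$ and $\tau=(\chi+1)/(\chi-1)$, we have
\[
g(s)=\frac\chi{\chi-1}-\frac{2\chi}{(\chi-1)^2}\cdot\frac1{\tau-(1-2s)}.
\]
By Chebyshev's formula \cite{ach}, the best uniform approximation of $1/(\tau-u)$ on $[-1,1]$ by polynomials of degree $T$ has error $(\tau-\sqrt{\tau^2-1})^T/(\tau^2-1)$. Here $\tau-\sqrt{\tau^2-1}=q(\chi)$ and $\tau^2-1=4\chi/(\chi-1)^2$. So the best error for $g$ is $\frac12q(\chi)^T>\varepsilon$, a contradiction.
\end{IEEEproof}

For $\gamma=1$ the threshold is again sharp, since one round of $m^*$ numbers gives $x^*$ exactly.

\section{CONCLUSIONS}
For smooth stationary methods on large networks, we determined the optimal worst-case linear rate on quadratic problems for every message length and every dimension. One vector per iteration, as in Newton tracking, gives the best rate available below $p(p+3)/2$ numbers. At that length, the condition number disappears from the rate. The required network size comes from a compactness argument and is not explicit. The exact rates on small networks, and for randomized or nondifferentiable methods, are not settled here.

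\begin{thebibliography}{99}
\bibitem{extra} W. Shi, Q. Ling, G. Wu, and W. Yin, ``EXTRA: An exact first-order algorithm for decentralized consensus optimization,'' \emph{SIAM J. Optim.}, 2015.
\bibitem{gt} G. Qu and N. Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, 2018.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' \emph{ICML}, 2017.
\bibitem{nrc} D. Varagnolo, F. Zanella, A. Cenedese, G. Pillonetto, and L. Schenato, ``Newton-Raphson consensus for distributed convex optimization,'' \emph{IEEE Trans. Autom. Control}, 2016.
\bibitem{dqm} A. Mokhtari, W. Shi, Q. Ling, and A. Ribeiro, ``DQM: Decentralized quadratically approximated alternating direction method of multipliers,'' \emph{IEEE Trans. Signal Process.}, 2016.
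\bibitem{esom} A. Mokhtari, W. Shi, Q. Ling, and A. Ribeiro, ``A decentralized second-order method with exact linear convergence rate for consensus optimization,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, 2016.
\bibitem{giant} S. Das, L. Schenato, and S. Dey, ``On convergence analysis of Network-GIANT: An approximate Hessian-based fully distributed optimization algorithm,'' arXiv:2602.14830, 2026.
\bibitem{nt} J. Zhang, Q. Ling, and A. M.-C. So, ``A Newton tracking algorithm with exact linear convergence rate for decentralized consensus optimization,'' arXiv:2008.10157, 2020.
\bibitem{ghadimi} E. Ghadimi, I. Shames, and M. Johansson, ``Multi-step gradient methods for networked optimization,'' \emph{IEEE Trans. Signal Process.}, 2013.
\bibitem{islamov} R. Islamov, X. Qian, and P. Richt\'arik, ``Distributed second order methods with fast rates and compressed communication,'' arXiv:2102.07158, 2021.
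\bibitem{as} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' \emph{NIPS}, 2015.
\bibitem{vww} S. Vempala, R. Wang, and D. Woodruff, ``The communication complexity of optimization,'' arXiv:1906.05832, 2019.
\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye, ``Improving the bit complexity of communication for distributed convex optimization,'' arXiv:2403.19146, 2024.
\bibitem{scli} Y. Arjevani, S. Shalev-Shwartz, and O. Shamir, ``On lower and upper bounds in smooth and strongly convex optimization,'' \emph{J. Mach. Learn. Res.}, 2016.
\bibitem{ups} V. Ugrinovskii, I. R. Petersen, and I. Shames, ``A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions,'' \emph{Automatica}, 2023.
\bibitem{tian} Q. Tian, L. Chai, and J. Xu, ``Exact worst-case convergence rates of distributed gradient tracking methods,'' arXiv:2607.23601, 2026.
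\bibitem{saari} D. G. Saari and C. P. Simon, ``Effective price mechanisms,'' \emph{Econometrica}, 1978.
\bibitem{luo} Z.-Q. Luo and J. N. Tsitsiklis, ``On the communication complexity of distributed algebraic computation,'' \emph{J. ACM}, 1993.
\bibitem{mount} K. Mount and S. Reiter, ``The informational size of message spaces,'' \emph{J. Econ. Theory}, 1974.
\bibitem{devore} R. DeVore, R. Howard, and C. Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Math.}, 1989.
\bibitem{beals} R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, ``Quantum lower bounds by polynomials,'' \emph{J. ACM}, 2001.
\bibitem{aa} S. Aaronson and A. Ambainis, ``Quantum search of spatial regions,'' \emph{Theory Comput.}, 2005.
\bibitem{zalcman} L. Zalcman, ``A heuristic principle in complex function theory,'' \emph{Amer. Math. Monthly}, 1975.
\bibitem{brody} R. Brody, ``Compact manifolds and hyperbolicity,'' \emph{Trans. Amer. Math. Soc.}, 1978.
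\bibitem{hw} W. Hurewicz and H. Wallman, \emph{Dimension Theory}. Princeton Univ. Press, 1941.
\bibitem{ros} M. Rosenlicht, ``Toroidal algebraic groups,'' \emph{Proc. Amer. Math. Soc.}, 1961.
\bibitem{ach} N. I. Achieser, \emph{Theory of Approximation}. Ungar, 1956.
\end{thebibliography}
\end{document}
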